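# Max-multiflow/min-multicut for graphs of tree-width $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornaz proved that the maximum integer multiflow and the minimum multicut are equal when the union $G+H$ of the support graph and the demand graph has tree-width at most 2. We determine, up to an absolute constant, the worst ratio of these two numbers for every tree-width. If the undirected graph $G$ has tree-width at most $k$, then for any $H$ and any integer capacities, the minimum multicut is $O(k)$ times the maximum integer multiflow. The order $k$ is best possible, even if $G+H$ is required to have tree-width at most $k$. The bound obtained by combining published results is $O(k^3\log k)$.

## 1. Introduction

Let $G=(V,E)$ be an undirected graph with capacities $u\in\mathbb Z_+^E$, and let $H=(V,R)$ be a loopless graph whose edges are called *demands*. A *demand path* is a path of $G$ joining the two ends of a demand. With $\mathcal P$ the set of demand paths, the *maximum integer multiflow* and the *minimum multicut* are

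$$\nu=\max\Big\{\sum_{P\in\mathcal P}f_P:\ f\in\mathbb Z_+^{\mathcal P},\ \sum_{P\ni e}f_P\le u_e\text{ for all }e\in E\Big\},$$

$$\tau=\min\{u(D):\ D\subseteq E\text{ meets every }P\in\mathcal P\}.$$

Their linear relaxations have a common optimum $\nu^*$, and $\nu\le\nu^*\le\tau$.

Cornaz [5] showed that $\nu=\tau$ if $G+H$ is series–parallel, that is, has tree-width at most 2. The associated linear system was later shown to be box-TDI [6], and Lange [12] studied signed graphs for which $\nu^*=\tau$. The equality $\nu=\tau$ fails for $G+H=K_4$, so for larger tree-width the question is how large $\tau/\nu$ can be.

The ratio is at most 2 if $G$ is a tree [10], and it is bounded by a constant if $G+H$ is planar [9]. For $G$ of tree-width $k$, the two factors of $\tau/\nu=(\tau/\nu^*)(\nu^*/\nu)$ have been studied separately.

- Friedrich, Issac, Kumar, Mallek and Zeif [8] proved $\tau/\nu^*=O(\log k)$, which is tight.
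- Chekuri, Naves and Shepherd [4] proved $\nu^*/\nu=2^{O(k)}$. Ene, Mnich, Pilipczuk and Risteski [7] improved this to $O(k^3)$. Chekuri, Khanna and Shepherd [3] had asked whether $O(k)$ holds.

Together these give $\tau/\nu=O(k^3\log k)$. Even a linear bound on $\nu^*/\nu$ gives only $O(k\log k)$ in this way. We compare $\tau$ and $\nu$ directly and show that the two losses do not multiply:

$$\tau=O(k)\,\nu\quad\text{whenever $G$ has tree-width at most }k.$$

No assumption is made on $H$. The order $k$ is optimal for this class, and also for the smaller class in which $G+H$ has tree-width at most $k$, whose case $k=2$ is Cornaz's. Our constant is very large, so we do not recover his equality. We make no algorithmic claim.

The proof repeatedly cuts the graph at bags of a tree-decomposition. As in [7], cuts are paid for by a decrease in bag sizes, but this alone does not pay for all our cuts. We also measure the cost of cutting at each bag relative to the weight lying below it. The main point is that a suitable cut either raises this relative cost, or separates a part where it is already much higher, or can be followed by a second cut that shrinks many bags.

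Section 2 contains notation and a lemma on isolating one vertex. In Section 3 we derive the theorem from two propositions and prove the first. Section 4 studies the cutting operation, and Section 5 uses it to prove the second proposition. Section 6 gives the lower bound and restates the theorem for the weighted graphs of [5].

## 2. Preliminaries

### 2.1. Basics

We replace each edge $e$ by $u_e$ parallel edges, so all capacities are 1. For a subgraph $\Gamma$ of $G$, let $\nu(\Gamma)$ be the maximum number of edge-disjoint demand paths in $\Gamma$. This function is monotone, and it is superadditive over edge-disjoint subgraphs.

We write $\delta_\Gamma(X)$ for the set of edges of $\Gamma$ with exactly one end in $X$, and $d_\Gamma(X)$ for its size. Recall that

$$d(X\cap X')+d(X\cup X')\le d(X)+d(X'),\qquad d(X\setminus X')+d(X'\setminus X)\le d(X)+d(X').\tag{1}$$

In a rooted tree, $s\preceq v$ means that $s$ is a descendant of $v$, possibly $v$ itself, and $s\prec v$ excludes equality. An *antichain* is a set of pairwise incomparable vertices. Put $V_v=\{s:s\preceq v\}$, and let $B_v$ consist of $v$ and the $G$-neighbours of $V_v$ outside $V_v$.

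If $G$ has tree-width at most $k$, there is a rooted tree $T$ on $V$ such that

$$\text{the ends of each edge of $G$ are comparable, and }|B_v|\le k+1\text{ for all }v.\tag{2}$$

Indeed, root a tree-decomposition at a nonempty bag, place each vertex at the highest bag containing it, and order linearly the vertices placed at the same bag. Then $B_v$ lies in the bag at which $v$ is placed. We fix such a tree $T$.

### 2.2. Notation and preliminary results

A vertex set is *stable* if it does not contain both ends of any demand. A vertex $v$ of a subgraph $\Gamma$ is *dead in $\Gamma$* if its component in $\Gamma[V_v\cap V(\Gamma)]$ is stable. Otherwise it is *alive*. A dead vertex stays dead in subgraphs.

The next lemma is a cut version of a known principle: flow through a single vertex can be rounded with constant loss [2,4].

**Lemma 2.1.** *Every vertex $z$ of a subgraph $\Gamma$ lies in a stable set $Z\subseteq V(\Gamma)$ with $d_\Gamma(Z)\le3\nu(\Gamma)$.*

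**Proof.** Choose a largest multiset of demands with ends in $V(\Gamma)$ such that
$$\sigma(X):=d_\Gamma(X)-b(X)\ge0\quad\text{for all }X\subseteq V(\Gamma)-z,$$
where $b(X)$ counts the ends of these demands in $X$. By Menger's theorem all these ends can be joined to $z$ by edge-disjoint paths. So the multiset has at most $\nu(\Gamma)$ members.

The function $\sigma$ is submodular, so there is a largest set $X_0$ with $\sigma(X_0)=0$. Write the maximal sets $X\supsetneq X_0$ with $\sigma(X)=1$ as $X_0\cup X_i$, $i\ge1$, with $X_i$ disjoint from $X_0$. The $X_i$ are pairwise disjoint, since otherwise submodularity would give $\sigma(X_0\cup X_i\cup X_j)\le1$. Each $X_i$, $i\ge 1$, induces a connected graph. For if it had two nonempty parts $X',X''$ with no edge between them, then
$$2\le\sigma(X_0\cup X')+\sigma(X_0\cup X'')=\sigma(X_0\cup X_i)+\sigma(X_0)=1.$$

Consider a demand with both ends in $V(\Gamma)\setminus X_0$. It cannot be added to the multiset, so both ends lie in a set $X$ with $\sigma(X)=1$. As $\sigma(X\cup X_0)\le1$, they lie in a common $X_i$.

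Let $I$ be the set of $i\ge1$ for which $X_i$ is not stable. By connectivity, $|I|\le\nu(\Gamma)$. For $X^*=X_0\cup\bigcup_{i\in I}X_i$ we have $\sigma(X^*)\le|I|$, and hence $d_\Gamma(X^*)\le3\nu(\Gamma)$. Take $Z=V(\Gamma)\setminus X^*$. $\square$

## 3. The approximate min–max relation

**Theorem 3.1.** *If $G$ has tree-width at most $k$, then for every demand graph and all integer capacities,*
$$\nu\le\tau\le c\,(k+1)\,\nu,$$
*where $c$ is an absolute constant.*

We use the following constants, with no attempt to optimize them:
$$N=2^9,\quad\rho=16N,\quad\lambda=64\rho^2,\quad L=6\lambda+7,\quad\varepsilon=\frac1{2^{11}\lambda^3N^2},\quad C=\frac N\varepsilon.$$

The first proposition gives vertex weights that are expensive to kill. The second says that, for any weights, all but $O(\nu)$ of the weight can be killed at cost $O(k)$ per unit.

**Proposition 3.2.** *There is $x\in\mathbb R_+^V$ with $x(V)\ge\tau/2$ such that, for every $D\subseteq E$, the vertices dead in $G-D$ have total weight at most $2|D|$.*

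**Proposition 3.3.** *For every $x\in\mathbb R_+^V$ there is $D\subseteq E$ with $|D|\le L(k+1)\,x(V)$ such that the vertices alive in $G-D$ have total weight at most $C\nu$.*

**Proof of Theorem 3.1.** Take $x$ from Proposition 3.2 and apply Proposition 3.3 to $x/(4L(k+1))$. We obtain $D$ with $|D|\le x(V)/4$. The dead vertices have $x$-weight at most $x(V)/2$, and the alive ones have $x$-weight at most $4LC(k+1)\nu$. Thus
$$\tau\le2x(V)\le16LC(k+1)\nu.\qquad\square$$

**Proof of Proposition 3.2.** List all pairs $(W_i,t_i)$, $i=1,\dots,n$, in which $W_i$ is a stable subset of $V_{t_i}$, by nondecreasing depth of $t_i$. Put $c_i=d_{G[V_{t_i}]}(W_i)$. Let $x$ and $y$ be optimal solutions of the dual programs
$$\max\{x(V):x\ge0,\ x(W_i)\le c_i\ \forall i\}=\min\Big\{\sum_ic_iy_i:y\ge0,\ \sum_{i:v\in W_i}y_i\ge1\ \forall v\Big\}.$$
The second is feasible because singletons are stable.

Let $D\subseteq E$. For each dead vertex $v$, its component $W_v$ in $G[V_v]-D$ is stable, so $x(W_v)\le|D\cap\delta_G(W_v)|$. Any two sets $W_v$ are disjoint or nested. Summing over the maximal ones bounds the dead weight by $2|D|$.

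It remains to prove $\tau\le2\sum_ic_iy_i$. For each vertex $v$ define a probability distribution by
$$\mu_v(i)=\min\Big\{y_i,\Big(1-\sum_{j<i:\,v\in W_j}y_j\Big)^+\Big\}\quad\text{if }v\in W_i,$$
and $\mu_v(i)=0$ otherwise.

Consider an edge $e=sv$ with $s\prec v$. Let $I$ be the set of $i$ such that $t_i\succeq v$ and $W_i$ meets $\{s,v\}$. Let $b_e$ be the sum of $y_i$ over those $i\in I$ for which $W_i$ contains just one of $s,v$. Then $\sum_eb_e=\sum_ic_iy_i$.

The set $I$ contains every $i$ with $v\in W_i$, and it is an initial segment of the indices whose sets meet $\{s,v\}$. Hence the numbers
$$\min\Big\{y_i,\Big(1-\sum_{j\in I,\,j<i}y_j\Big)^+\Big\},\qquad i\in I,$$
sum to 1, and each is at most $\min\{\mu_s(i),\mu_v(i)\}$ when $s,v\in W_i$. It follows that
$$\alpha:=\sum_i\min\{\mu_s(i),\mu_v(i)\}\ge1-b_e.$$

Now use the rounding of Kleinberg and Tardos [11]. Draw independent uniform pairs $(i,\theta)\in\{1,\dots,n\}\times(0,1]$, and label each $v$ by the index of the first pair with $\theta\le\mu_v(i)$. The vertices labelled $i$ lie in $W_i$, so the edges whose ends have different labels form a multicut. The first pair that labels one of $s,v$ labels both with probability $\alpha/(2-\alpha)$. So $e$ is cut with probability at most $2(1-\alpha)\le2b_e$. $\square$

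## 4. Splitting

An *instance* is a pair $(Y,x)$ with $Y\subseteq V$ and $x\in\mathbb R_+^Y$. Let $\operatorname{cost}(Y,x)$ be the minimum size of a set $D\subseteq E(G[Y])$ such that the vertices alive in $G[Y]-D$ have weight at most $C\nu(G[Y])$.

For $v\in Y$, put $Y(v)=Y\cap V_v$ and $B(v)=Y\cap B_v$. Let $\Gamma(v)$ be the graph on $Y(v)\cup B(v)$ formed by the edges of $G[Y]$ with an end in $Y(v)$. By (2):

- $\Gamma(s)\subseteq\Gamma(v)$ if $s\preceq v$;
- $\Gamma(s)$ and $\Gamma(v)$ are edge-disjoint if $s,v$ are incomparable;
- a path of $G[Y]$ can leave $Y(v)-v$ only through $B(v)$.

A *cover at $v$* is a family of stable subsets $A_i$ of $V(\Gamma(v))$ whose union contains $B(v)$. Let $\kappa(v)$ be the minimum of $\sum_id_{\Gamma(v)}(A_i)$ over all covers at $v$. By the second inequality of (1), an optimal cover with $\sum_i|A_i|$ minimum consists of disjoint sets. We fix such a cover and call its union $A(v)$.

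For $v$ in the support of $x$, define
$$\omega(v)=|B(v)|,\quad m(v)=x(Y(v)),\quad\nu(v)=\nu(\Gamma(v)),\quad\psi(v)=\frac{\kappa(v)}{\max\{m(v),\nu(v)\}}.$$
Lemma 2.1 gives $\kappa(v)\le3\omega(v)\nu(v)$, so
$$0\le\psi(v)\le3\omega(v).\tag{3}$$
All sums weighted by $x$ range over its support. For $q\ge0$, put
$$\Phi_q(Y,x)=\sum_vx(v)\Big(L\omega(v)-\lambda\psi(v)-\min\{\psi(v),q\}+\frac q2\Big).$$
Every term is nonnegative by (3). In Section 5 we prove $\operatorname{cost}(Y,x)\le\Phi_q(Y,x)$ by induction, using the following operation.

Let $\mathcal A$ be an antichain in the support of $x$. For $t\in\mathcal A$, put $U_t=Y(t)\setminus A(t)$. *Splitting at $\mathcal A$* produces:

- the *lower instances* $(U_t,x)$, $t\in\mathcal A$, with $x$ restricted to $U_t$;
- the *upper instance* $(Y^+,x^+)$, where $Y^+=Y\setminus\bigcup_tU_t$, and $x^+$ is zero on $\bigcup_tY(t)$ and equals $x$ elsewhere.

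If $\mathcal A\ne\emptyset$, all of them have smaller support than $x$.

Delete the edges of $\Gamma(t)$ leaving the sets of the cover at $t$. There are at most $\kappa(t)$ of them. This separates $U_t$ from the rest of $G[Y]$ and makes every vertex of $Y(t)\cap A(t)$ dead. Since $\nu$ is superadditive,
$$\operatorname{cost}(Y,x)\le\sum_{t\in\mathcal A}\big(\kappa(t)+\operatorname{cost}(U_t,x)\big)+\operatorname{cost}(Y^+,x^+).\tag{4}$$

We first examine the lower instances.

**Lemma 4.1.** *Let $t\in\mathcal A$, and put $a(v)=|B(v)\cap A(t)|$ for $v\in Y(t)$. For every $q\ge0$,*
$$\Phi_q(U_t,x)\le\sum_{v\in Y(t)}x(v)\Big(L\omega(v)-\lambda\psi(v)-\min\{\psi(v),q\}+\frac q2-a(v)\Big)-\lambda x(t)\psi(t).$$

**Proof.** By (3), each bracket is at least $(L-3\lambda-4)\omega(v)\ge\lambda\psi(v)$. Since $t\notin U_t$, the terms with $v\notin U_t$ sum to at least $\lambda x(t)\psi(t)$. It therefore suffices to compare the terms of a vertex $v\in U_t$ of positive weight.

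Primes will refer to $(U_t,x)$. We have $\omega'(v)=\omega(v)-a(v)$, and we claim that
$$\kappa(v)\le\kappa'(v)+6a(v)\nu(v).\tag{5}$$
The denominator of $\psi(v)$ does not increase, so (5) gives $\psi'(v)\ge\psi(v)-6a(v)$. As $L=6(\lambda+1)+1$, the lemma follows.

To prove (5), write $d$ for $d_{\Gamma(v)}$. Let $A_i$ be the sets of the cover at $t$, and put $\bar A_i=A_i\cap V(\Gamma(v))$. For each $z\in B(v)\cap A(t)$, Lemma 2.1 gives a stable set $Z_z\ni z$ in $\Gamma(v)$ with $d(Z_z)\le3\nu(v)$. Let $W_i$ be the union of the $Z_z$ with $z\in B(v)\cap A_i$.

The set $\bar A_i\setminus W_i$ lies in $Y(v)-v$. So it avoids $B(t)$, and all edges of $\Gamma(t)$ incident with it belong to $\Gamma(v)$. Removing it from $A_i$ leaves a cover at $t$, so optimality gives $d(\bar A_i\cap W_i)\ge d(\bar A_i)$. By (1), $d(\bar A_i\cup W_i)\le d(W_i)$. Hence $X=\bigcup_i(\bar A_i\cup W_i)$ satisfies $d(X)\le3a(v)\nu(v)$.

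Let $C_j$ be the disjoint sets of the optimal cover at $v$ in $\Gamma'(v)=\Gamma(v)-A(t)$. Then $\sum_jd(C_j\setminus X)\le\kappa'(v)+d(X)$. The sets $C_j\setminus X$ together with the sets $Z_z$ form a cover at $v$ in $\Gamma(v)$. This proves (5). $\square$

We now turn to the upper instance, whose quantities carry the superscript $+$. For $v$ in the support of $x^+$, we have $B^+(v)=B(v)$, and $\Gamma^+(v)$ is obtained from $\Gamma(v)$ by deleting the sets $U_t$ with $t\prec v$. Put $\Delta(v)=\kappa(v)-\kappa^+(v)$. At most $\kappa(t)$ edges leave $U_t$, so
$$0\le\Delta(v)\le\sum_{t\in\mathcal A,\ t\prec v}\kappa(t).\tag{6}$$

The next lemma shows that if $\Delta(v)$ is large, then a second split, at $v$, removes many vertices from the sets $B(s)$ between $\mathcal A$ and $v$.

**Lemma 4.2.** *Let $v$ be in the support of $x^+$. There are numbers $n_t$, for $t\in\mathcal A$ with $t\prec v$, such that $0\le n_t\le\kappa(t)$, $\sum_tn_t\ge\Delta(v)$, and*
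$$\sum_{t\prec s}n_t\le9\,\nu(s)\,|B(s)\cap A^+(v)|$$
*for every $s\preceq v$ in the support of $x^+$.*

**Proof.** We first show that, for $t\in\mathcal A$ and every stable $Z\subseteq V(\Gamma(t))$,
$$\text{at most }2d_{\Gamma(t)}(Z)\text{ edges of }\delta_{\Gamma(t)}(U_t)\text{ have both ends in }Z.\tag{7}$$
Let $r$ be the number of these edges, and let $A_i$ be the sets of the cover at $t$. The sets $Z$ and $A_i\setminus Z$ form another cover at $t$. An edge leaving $A_i\setminus Z$ either goes to $A_i\cap Z$, or leaves $A_i$ and does not have both ends in $Z$. So the new cover has value at most $\kappa(t)-r+2d_{\Gamma(t)}(Z)$. Optimality gives (7).

Let $U=\bigcup_{t\prec v}U_t$, and let $C_j$ be the disjoint sets of the cover at $v$ in the upper instance. For each $j$, take a maximum family of edge-disjoint paths of $\Gamma(v)$ that start in $U$, have all their other vertices in $C_j$, and end in $B(v)$. Let $p_j$ be its size.

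By Menger's theorem there is a set $C_j^*$ with $B(v)\cap C_j\subseteq C_j^*\subseteq C_j$ such that exactly $p_j$ edges of $\Gamma(v)$ join $C_j^*$ to $U\cup(C_j\setminus C_j^*)$. Then
$$d_{\Gamma(v)}(C_j^*)\le p_j+d_{\Gamma^+(v)}(C_j).$$
The sets $C_j^*$ form a cover at $v$ in $\Gamma(v)$, so $\sum_jp_j\ge\Delta(v)$. All the chosen paths are edge-disjoint. Let $n_t$ be the number of them that start in $U_t$. Then $n_t\le\kappa(t)$.

Fix $s$. Truncate each path that starts in some $U_t$, $t\prec s$, at its first vertex in $B(s)$. The truncated path lies in $\Gamma(s)$ and ends in $B(s)\cap A^+(v)$. For a vertex $z$ of this set, take a stable set $Z\ni z$ in $\Gamma(s)$ with $d_{\Gamma(s)}(Z)\le3\nu(s)$.

Of the truncated paths ending at $z$, at most $3\nu(s)$ use an edge leaving $Z$. The others have their first edge inside $Z$. Applying (7) to $Z\cap V(\Gamma(t))$ in the edge-disjoint graphs $\Gamma(t)$, $t\prec s$, shows that there are at most $6\nu(s)$ of these. So at most $9\nu(s)$ truncated paths end at $z$. $\square$

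## 5. Proof of Proposition 3.3

We prove that, for every instance and every $q\ge0$,
$$\operatorname{cost}(Y,x)\le\Phi_q(Y,x).\tag{8}$$
Proposition 3.3 follows by taking $Y=V$ and $q=0$.

We use induction on the size of the support of $x$. Put $X=x(Y)$. If $X\le C\nu(G[Y])$, the cost is zero, so assume $X>C\nu(G[Y])$.

If $\psi(v)=0$ for some $v$, then $\kappa(v)=0$ and $v$ is dead in $G[Y]$. Setting $x(v)=0$ does not change the cost. It does not decrease any other value of $\psi$, and so does not increase $\Phi_q$. Then induction applies. Hence we assume $\psi>0$ on the support.

As a function of $q$, $\Phi_q$ is minimized at a weighted median of $\psi$. So we may assume that $q>0$ and that the vertices with $\psi\ge q$ have weight at least $X/2$. Write $\Phi_0=\Phi_0(Y,x)$. Since $\Phi_q\ge\Phi_0-qX/2$, it suffices to prove
$$\operatorname{cost}(Y,x)\le\Phi_0-qX/2.\tag{9}$$

### 5.1. Choosing the antichain

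All vertices named from now on belong to the support of $x$. Define
$$h(v)=\frac{x(v)}{m(v)},\qquad\bar h(v)=\sum_{s\succeq v}h(s),\qquad p(v)=\sum_{s\succeq v}h(s)\psi(s).$$
Exchanging the order of summation gives
$$\sum_vx(v)\bar h(v)=\sum_sh(s)m(s)=X.\tag{10}$$
Let $Q(v)$ be the least of the numbers $q,2q,4q,\dots$ that is at least $\psi(v)$. We call a vertex $t$:

- *regular* if $\bar h(t)\le N$ and $\nu(s)\le\varepsilon m(s)$ for all $s\succeq t$;
- *of type 1* if $p(t)\ge Q(t)/(64\rho)$;
- *of type 2* if the vertices $v\preceq t$ with $\psi(v)\ge\rho Q(t)$ have weight at least $3m(t)/4$;
- *useful* if it is regular and of type 1 or 2.

Every ancestor of a regular vertex is regular, and $\kappa=\psi m$ at regular vertices.

**Claim 1.** *The useful vertices have weight more than $X/N$.*

**Proof.** Suppose not. By (10), the vertices with $\bar h>N$ have weight at most $X/N$. The maximal vertices $s$ with $\nu(s)>\varepsilon m(s)$ form an antichain, so their descendants have weight at most $\nu(G[Y])/\varepsilon\le X/N$. Thus the set $F$ of vertices that are useful or not regular has weight at most $3X/N$.

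Let $S=\{s:\psi(s)\ge q,\ \bar h(s)\le4\}$. By (10), $x(S)\ge X/4$. A vertex $s\in S\setminus F$ is not of type 2. As $\rho$ is a power of 2, its descendants $v$ with $Q(v)\le\rho Q(s)$ have weight at least $m(s)/4$. Multiplying by $h(s)$ and summing gives
$$\frac14\Big(\frac14-\frac3N\Big)X\le\sum_vx(v)\sum_{\substack{s\in S,\ s\succeq v\\ Q(v)\le\rho Q(s)}}h(s).$$

The inner sum is always at most 4. Each $s$ in it has $\psi(s)\ge Q(s)/2\ge Q(v)/(2\rho)$, so the inner sum is also at most $2\rho\,p(v)/Q(v)$. If $v\notin F$, then $v$ is not of type 1, and this is less than $1/32$. Hence
$$\frac1{16}-\frac3{4N}\le\frac{12}N+\frac1{32},$$
which is false for $N=512$. $\square$

For $Q\in\{q,2q,4q,\dots\}$, put $\Psi_Q=\sum_{v:\psi(v)\le8Q}x(v)\psi(v)$.

**Claim 2.** *There are $Q$ and a nonempty antichain $\mathcal A$ of useful vertices $t$ with $Q(t)=Q$ such that $M:=Q\sum_{t\in\mathcal A}m(t)$ satisfies*
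$$\sum_{t\in\mathcal A}\kappa(t)\le M,\qquad qX\le4NM,\qquad\Psi_Q\le32NM.\tag{11}$$

**Proof.** Let $y_Q$ be the weight of the useful vertices $t$ with $Q(t)=Q$. Summing a geometric series for each vertex gives $\sum_Q\Psi_Q/Q\le16X$. So the values $Q$ with $\Psi_Q>32NQy_Q$ contribute at most $X/(2N)$ to $\sum_Qy_Q$.

By Claim 1, the other values contribute more than $X/(2N)$. One of them, say $Q=2^iq$, therefore has $y_Q\ge2^{-i}X/(4N)$. Let $\mathcal A$ consist of the maximal useful vertices $t$ with $Q(t)=Q$. Then $M\ge Qy_Q$, which gives the last two inequalities. The first follows from $\kappa(t)=\psi(t)m(t)\le Qm(t)$. $\square$

We split at $\mathcal A$. By (9) and (11), it remains to prove
$$\operatorname{cost}(Y,x)\le\Phi_0-2NM.\tag{12}$$
Let $J$ be the set of proper ancestors of members of $\mathcal A$, and put
$$J_0=\{v\in J:\psi(v)\le8Q\},\qquad\ell=\sum_{v\in J_0}h(v)\Delta(v).$$

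### 5.2. The case $\ell\le M/\lambda$

For $v\in J$, let $f(v)=\sum_{t\in\mathcal A,\,t\prec v}m(t)/m(v)$. We have $m^+(v)=(1-f(v))m(v)$ and $\nu^+(v)\le m(v)/2$. So the denominator of $\psi^+(v)$ is at most $(1-f(v)/2)m(v)$, and
$$\psi^+(v)\ge\frac{\kappa(v)-\Delta(v)}{m(v)}\Big(1+\frac{f(v)}2\Big)\ge\psi(v)+\frac{f(v)\psi(v)}2-\frac{2\Delta(v)}{m(v)}.$$
If $v\in J\setminus J_0$, then (6) gives $2\Delta(v)/m(v)\le2Qf(v)\le f(v)\psi(v)/4$. Consequently,
$$\begin{aligned}\sum_{v\in J}x(v)\big(\psi^+(v)-\psi(v)\big)&\ge\frac14\sum_{v\in J}x(v)f(v)\psi(v)-2\ell\\&=\frac14\sum_{t\in\mathcal A}\big(m(t)p(t)-x(t)\psi(t)\big)-2\ell.\end{aligned}\tag{13}$$
On the rest of the support of $x^+$, the value of $\psi$ is unchanged.

Apply the induction hypothesis to the upper instance with parameter 0. Apply it to $(U_t,x)$ with parameter $\rho Q$ if $t$ is of type 2, and with parameter 0 otherwise. For $t$ of type 2,
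$$\sum_{v\in Y(t)}x(v)\Big(\min\{\psi(v),\rho Q\}-\frac{\rho Q}2\Big)\ge\frac{\rho Q\,m(t)}4.$$
Now combine (4), Lemma 4.1 and (13). The last term of Lemma 4.1 absorbs the terms $x(t)\psi(t)$ of (13), and we obtain
$$\operatorname{cost}(Y,x)\le\Phi_0+M+2\lambda\ell-\frac\lambda4\sum_{t\in\mathcal A}m(t)p(t)-\frac{\rho Q}4\sum_{t\in\mathcal A\text{ of type 2}}m(t).$$
If $t$ is not of type 2, it is of type 1, and then $\lambda p(t)\ge\rho Q$. Therefore
$$\operatorname{cost}(Y,x)\le\Phi_0+3M-\rho M/4=\Phi_0-(4N-3)M,$$
which implies (12).

### 5.3. The case $\ell>M/\lambda$

Here we split the upper instance again, at an antichain $\mathcal B\subseteq J_0$ to be chosen below. For $v\in J_0$, put
$$g(v)=\sum_{s\preceq v}x^+(s)\,|B(s)\cap A^+(v)|.$$

We claim that for every such antichain, possibly empty,
$$\operatorname{cost}(Y,x)\le\Phi_0+(1+\lambda N)\Big(M+\sum_{v\in\mathcal B}\kappa(v)\Big)-\sum_{v\in\mathcal B}g(v).\tag{14}$$
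To see this, apply (4) twice, using $\kappa^+\le\kappa$. Apply the induction hypothesis with parameter 0 to all resulting instances. Bound the potentials of the lower instances of both splits by Lemma 4.1; for the second split, its terms $-a(s)$ give $-\sum_{v\in\mathcal B}g(v)$.

It remains to account for the decrease of $\psi$ in the upper instances. Denominators never increase. So by (6), a split at $t\in\mathcal A\cup\mathcal B$ contributes at most $\kappa(t)/m(s)$ to the decrease of $\psi(s)$ from its original value, and only for $s\succ t$. Its total contribution to the potential is at most
$$\lambda\kappa(t)\sum_{s\succ t}h(s)\le\lambda N\kappa(t),$$
because $t$ is regular. This proves (14).

Next we bound $g$ from below. Put $\eta=1/(2\lambda)$, and for $t\prec v$ put $h(t,v)=\sum_{t\prec s\preceq v}h(s)$. For $v\in J_0$, let $r(v)$ be the sum of $\kappa(t)$ over the $t\in\mathcal A$ with $t\prec v$ and $h(t,v)<\eta$.

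Take the numbers $n_t$ of Lemma 4.2 for $v$. Since $\nu(s)\le\varepsilon m(s)$ for $s\in J$,
$$g(v)\ge\frac1{9\varepsilon}\sum_{s\in J,\ s\preceq v}h(s)\sum_{t\prec s}n_t=\frac1{9\varepsilon}\sum_tn_t\,h(t,v)\ge\frac\eta{9\varepsilon}\big(\Delta(v)-r(v)\big).$$
For fixed $t$, the vertices $v\succ t$ with $h(t,v)<\eta$ have total $h$-value less than $\eta$. So $\sum_{v\in J_0}h(v)r(v)\le\eta M$. As $\ell>2\eta M$, we get
$$\sum_{v\in J_0}h(v)g(v)\ge\frac{\eta^2M}{9\varepsilon}\ge56\lambda N^2M.\tag{15}$$

Finally, choose $\theta$ uniformly in $(0,N]$, and let
$$\mathcal B=\{v\in J_0:\ \bar h(v)-h(v)<\theta\le\bar h(v)\}.$$
The intervals of distinct comparable vertices are disjoint, so $\mathcal B$ is an antichain. Each $v\in J_0$ is regular, and so belongs to $\mathcal B$ with probability $h(v)/N$.

Since $h(v)\kappa(v)=x(v)\psi(v)$ on $J_0$, the expectation of $\sum_{v\in\mathcal B}\kappa(v)$ is at most $\Psi_Q/N\le32M$. By (15), the expectation of $\sum_{v\in\mathcal B}g(v)$ is at least $56\lambda NM$. Taking expectations in (14) gives
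$$\operatorname{cost}(Y,x)\le\Phi_0+33(1+\lambda N)M-56\lambda NM\le\Phi_0-2NM.$$
This is (12). It completes the proof of (8), of Proposition 3.3 and of Theorem 3.1. $\square$

## 6. Tightness and weighted graphs

**Corollary 6.1.** *For $k\ge2$, the supremum of $\tau/\nu$ over instances with $\nu>0$ and $G+H$ of tree-width at most $k$ is $\Theta(k)$. The same holds if only $G$ is required to have tree-width at most $k$.*

**Proof.** The upper bounds follow from Theorem 3.1. For the lower bounds we use the grid example of Garg, Vazirani and Yannakakis [10].

Let $n=\lfloor k/2\rfloor$. Draw $n$ curves from left to right across a rectangle, the $i$-th from $s_i$ to $t_i$, so that any two cross exactly once and the crossings have distinct abscissae. Replace each crossing by a short edge shared by its two curves. This gives a plane graph $G$ of maximum degree at most 3 in which the terminals have degree 1. Take unit capacities and the demands $s_it_i$.

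Edge-disjoint demand paths in $G$ are vertex-disjoint, while by planarity any two demand paths meet. So $\nu=1$. Each edge lies on at most two curves, so $\tau\ge n/2$.

Now sweep the drawing from left to right. For each vertex, form a bag consisting of that vertex, the last earlier vertex on each curve, and $s_1,\dots,s_n$. These bags form a path-decomposition of $G+H$ of width at most $2n\le k$. $\square$

We finish with the formulation of [5]. Let $G=(V,E)$ have nonzero integer edge weights $w$. The edges of positive weight form the set $R$ of demands, and $e\in R$ asks for $w_e$ units. The other edges are links, of capacity $|w_e|$.

The number min-mflowloss$(G,w)$ is the least amount of demand left unrouted by an integer multiflow. The number max-multicut$(G,w)$ is the largest total weight of the edges joining different classes of a partition of $V$. Cornaz proved that these two numbers agree for all $w$ exactly when $G$ is series–parallel. For larger tree-width we have the following.

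**Corollary 6.2.** *If the links of $(G,w)$ form a graph of tree-width at most $k$, where $k\ge1$, then*
$$w(R)-\text{max-multicut}(G,w)\le c\,(k+1)\big(w(R)-\text{min-mflowloss}(G,w)\big).$$

**Proof.** We use the standard reduction (see [1]). Replace each demand $e=st$ by a new vertex $s_e$, a link $ss_e$ of capacity $w_e$, and an unbounded demand $s_et$. The support graph still has tree-width at most $k$. Its maximum integer multiflow is $w(R)-\text{min-mflowloss}(G,w)$.

Take a minimum multicut of the new instance. Partition $V$ into the components formed by the original links that it does not contain, and let $D\subseteq E$ be the set of edges joining different classes. The multicut contains every link of $D$, and it contains $ss_e$ for every $e\in R\setminus D$. So its capacity is at least
$$w(R)-w(D)\ge w(R)-\text{max-multicut}(G,w).$$
Now apply Theorem 3.1. $\square$
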